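# Does Stochastic Gradient Descent Need Full-Rank Noise? A Control Perspective on the Boltzmann–Gibbs Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-run behaviour of stochastic gradient descent (SGD) with a small constant learning rate on a non-convex finite sum. The sharp results available, a Boltzmann–Gibbs law for the stationary distribution and an Arrhenius law for the convergence time, assume that the gradient noise has a positive definite covariance. This fails at every point when there are at least as many parameters as samples.

We prove both laws, and a large deviation principle on every exponential time scale, without this assumption. We only require that, at critical points, the noise has positive variance along the Hessian eigenvectors with nonpositive eigenvalue. Nothing is required at nondegenerate minima or away from critical points, and the noise may have rank one. The main tool is a feedback that tracks every path of bounded action, however long.

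The condition holds for tanh networks of any width and depth after an arbitrarily small generic perturbation of the weight decay. It cannot be dropped: we construct two losses for which it fails at a single strict saddle, and every stationary distribution asymptotically puts at least half of its mass there.

**Keywords:** stochastic gradient descent, degenerate noise, large deviations, stationary distribution, hitting time, stabilizability.

**MSC2020:** 60F10, 68T07, 60J05, 93D15.

## 1 Introduction

Training a model on $N$ samples means minimizing a loss
$$L=\frac1N\sum_{i=1}^N L_i,\qquad L_i\in C^2(\mathbb R^d).$$
The standard method draws independent uniform indices $i_n$ and iterates
$$\theta_{n+1}=\theta_n-\eta\nabla L_{i_n}(\theta_n).\tag{SGD}$$
Mini-batches are included by letting $i$ run over all batches. When $L$ has many local minima, one wants to know which of them this process prefers and how long it needs to find a good one.

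Azizian, Iutzeler, Malick and Mertikopoulos gave sharp answers as $\eta\to0$. The stationary mass near a critical component behaves like $e^{-E/\eta}$, where the energy $E$ is defined by spanning trees [2]. The time to reach the global minimum obeys a similar law [3]. Both works assume that the covariance
$$Q(x)=\frac1N\sum_{i=1}^N\big(\nabla L_i(x)-\nabla L(x)\big)^{\otimes2}$$
is positive definite. Its rank, however, is smaller than the number of samples, so these theorems do not apply to overparametrized models.

The assumption plays a real part in the proofs. Upper and lower bounds match because points close to a critical point can be joined to each other at small cost. With degenerate noise, points arbitrarily close to a minimum may be unreachable from it.

In this paper we replace that property by a stability estimate for a control system, proved in Section 2. Section 3 deals with transitions and hitting times, and Section 4 with the distribution of the iterates. Section 5 examines our hypothesis on the noise, and Section 6 lists open questions.

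### 1.1 Main results

We use three assumptions.

**(A1) Confinement.** There are a compact convex set $D$ and $\eta_0>0$ such that $x-\eta_0\nabla L_i(x)\in D$ for all $x\in D$ and all $i$.

**(A2) Critical set.** The critical points of $L$ in $D$ form disjoint compact sets $K_1,\dots,K_m$. Any two points of $K_j$ are joined by a Lipschitz curve in $K_j$.

**(A3) Noise.** At each critical point $x\in D$, no eigenvector of $\nabla^2L(x)$ with eigenvalue $\le0$ belongs to $\ker Q(x)$.

By convexity, (SGD) remains in $D$ for $\eta\le\eta_0$. Assumption (A2) holds for Morse functions, and an assumption of this kind is also made in [2]. Assumption (A3) is empty at a nondegenerate minimum. At a nondegenerate saddle of index one, it asks for noise along one direction.

The exponents are defined by reweighting the data. For a probability vector $u\in\mathbb R^N$, let
$$L_u=\sum_iu_iL_i,\qquad \mathcal H(u)=\sum_iu_i\log(Nu_i).$$

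**Definition 1.1 (Costs and forests).** A *controlled path* is a solution of $\dot\varphi=-\nabla L_{u(t)}(\varphi)$ starting in $D$, with $u$ measurable. Its *action* is $\mathcal A=\int\mathcal H(u(t))\,dt$. Set
$$V(x,y)=\lim_{r\downarrow0}\ \inf\{\mathcal A:\ \varphi(0)=x,\ |\varphi(T)-y|<r,\ T\ge0\}\in[0,\infty].$$
For sets, $V(B,B')$ is the infimum over $B\times B'$, and $V_{ij}=V(K_i,K_j)$.

Consider a finite vertex set with costs $V_{ij}$ and a subset $S$. An *$S$-forest* chooses one outgoing arrow $i\to j$ for each vertex $i\notin S$, without cycles. We write $\mathcal E(S)$ for the least total cost of an $S$-forest.

**Q1: How long does SGD need to reach a given loss?**

Let $\tau=\min\{n\ge0:L(\theta_n)<\ell\}$, where $\ell$ is not a critical value of $L$ on $D$.

**Theorem 1.2 (Arrhenius law).** *Assume (A1). Assume (A2) and (A3) only for the critical points with $L>\ell$, and let $K_1,\dots,K_m$, $m\ge1$, be their components. Add to $\{1,\dots,m\}$ a vertex $\dagger$ with $V_{i\dagger}=V(K_i,\{L\le\ell\})$. If $\mathcal E(\{\dagger\})<\infty$, then*
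$$\lim_{\eta\to0}\eta\log\sup_{x\in D}\mathbb E_x\tau=\mathcal E(\{\dagger\})-\min_{1\le j\le m}\mathcal E(\{\dagger,j\}).$$
*Otherwise the limit is $+\infty$.*

Nothing is assumed about the critical points below the level $\ell$. The target may therefore contain a manifold of interpolating solutions, on which the noise vanishes.

**Q2: Where does SGD spend its time?**

Measures $\mu_\eta$ on $D$ satisfy the *large deviation principle with rate $I$* if, for all open $O$ and closed $F$,
$$\liminf_{\eta\to0}\eta\log\mu_\eta(O)\ge-\inf_OI,\qquad \limsup_{\eta\to0}\eta\log\mu_\eta(F)\le-\inf_FI.$$
Stationary distributions exist because (SGD) is a Feller chain on a compact set.

**Theorem 1.3 (Boltzmann–Gibbs law).** *Assume (A1)–(A3). On the vertex set $\{1,\dots,m\}$, let $E_j=\mathcal E(\{j\})$, and suppose that $E_*=\min_jE_j$ is finite. Then every family of stationary distributions on $D$ satisfies the large deviation principle with the lower semicontinuous rate*
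$$I(x)=\min_j\big(E_j-E_*+V(K_j,x)\big).$$
*On $K_j$ this rate equals $E_j-E_*$.*

Finiteness of $E_*$ means that some component is accessible from all the others. Since the noise of a finite sum is bounded, this may fail. The next result needs no accessibility assumption.

**Theorem 1.4 (Exponential horizons).** *Assume (A1)–(A3). Fix $\theta_0\in D$, and let $n=n(\eta)$ satisfy $\eta\log n\to\lambda\in(0,\infty)$. Add to $\{1,\dots,m\}$ a vertex $0$ with $K_0=\{\theta_0\}$, $V_{0j}=V(K_0,K_j)$ and $V_{j0}=\lambda$. Let $E_j^\lambda=\mathcal E(\{j\})$ on this vertex set. Then the measures $\bar\mu_\eta=\frac1n\sum_{t<n}\mathrm{Law}(\theta_t)$ satisfy the large deviation principle with rate*
$$I_\lambda(x)=\lambda+\min_{0\le j\le m}\big(E_j^\lambda-E_0^\lambda+V(K_j,x)\big).$$

**Proposition 1.5 (Saddles carry little mass).** *Assume (A1)–(A3). Suppose that $K_j$ contains a point which is not a local minimizer of $L$ on $D$. Then there are $c>0$ and a neighbourhood of $K_j$ to which every stationary distribution gives mass at most $e^{-c/\eta}$, for small $\eta$.*

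**Q3: When does the noise condition hold, and is it needed?**

**Theorem 1.6 (Genericity).** *Let $f_1,\dots,f_N\in C^2(\mathbb R^d)$, and suppose that the set where all their gradients coincide is Lebesgue-null. For almost every symmetric matrix $A$ and vector $b$, the losses*
$$L_i(x)=f_i(x)+\tfrac12x^TAx-b\cdot x$$
*have a Morse average and satisfy (A3) at every critical point.*

Two analytic losses whose difference is not constant are thus enough, in any dimension. Corollary 5.1 verifies all the assumptions for deep networks.

**Theorem 1.7 (Failure without the noise condition).** *There are two smooth losses on $\mathbb R^2$ with the following properties. Their average is Morse, (A1) holds, and (A3) holds except at one strict saddle $B$. For every neighbourhood $O$ of $B$ and every family of stationary distributions on $D$,*
$$\liminf_{\eta\to0}\mu_\eta(O)\ge\tfrac12.$$

**Remark 1.** Replacing each $L_i$ by the $2d$ losses $L_i\pm\delta x_k$ makes $Q$ positive definite. In the example of Theorem 1.7, Proposition 1.5 then removes the mass from $B$, however small $\delta>0$ is. Hence the limits $\delta\to0$ and $\eta\to0$ do not commute in general, and the degenerate case does not follow by regularizing the noise.

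**Notation.** Sets of parameters are subsets of $D$, with the relative topology. We write $a\wedge b=\min(a,b)$, $n_T=\lfloor T/\eta\rfloor$ and $G=\max_i\max_D|\nabla L_i|$. The uniform probability vector is $\bar u$.

### 1.2 Related work on large deviations and degenerate noise

The reduction to a chain on the critical components, and the tree formulas, are due to Freidlin and Wentzell [8, Chapter 6]. Kifer [12] developed a discrete-time version. The closest results to ours are [2, 3]. They allow more general noise distributions and an unbounded state space, but require $Q\succ0$. We treat confined finite sums and allow both singular covariances and infinite transition costs. Shirokoff and Zaleski [17] describe the absorbing sets and stationary laws of SGD for separable losses.

For the diffusion model of SGD, exponential escape times under nondegenerate noise appear in [11]. Barbieri, Bonforte and Ibarrondo [4] allow degenerate noise. They bound the mean exit time below by $c/\eta$ and, when a fixed direction is excited throughout the domain, above by $e^{C/\eta}$. They also apply to SGD, near a minimum, the condition of Arnold and Erb [1] that no Hessian eigenvector lie in $\ker Q$. Assumption (A3) is the part of that condition which concerns nonpositive eigenvalues. At nondegenerate saddles of index one, it is the correlated negative curvature condition of Daneshmand et al. [7].

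Small-noise limits of degenerate diffusions have been studied through controllability [15, 18]. The idea that noise need only control unstable directions is familiar from stochastic PDEs [9]. Martirosyan [14] uses stabilization and approximate reachability to obtain large deviations of stationary measures in that setting. In control theory, (A3) is the stabilizability test of Hautus [10], and our tracking argument uses a control contraction metric in the sense of Manchester and Slotine [13]. Our observation is that this metric only has to contract on the critical set: the loss itself bounds all expansion elsewhere.

The example in Theorem 1.7 involves collapse onto an invariant subspace, a phenomenon studied in [6]. Its proof uses the identity of zero mean growth from stochastic persistence theory [16].

## 2 Analysis of the controlled dynamics

In this section and the next, $\ell$ is either the level in Theorem 1.2 or $-\infty$. We assume (A1), and we assume (A2) and (A3) above $\ell$. If $\ell$ is finite, fix $\ell'<\ell$ such that $[\ell',\ell]$ contains no critical value, and put $D'=\{L\ge\ell'\}$. Otherwise put $D'=D$ and $\tau=\infty$. In both cases the critical set in $D'$ is $K_1\cup\dots\cup K_m$.

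Controlled paths remain in $D$, because their Euler approximations do so by (A1) and convexity. Pinsker's inequality gives $|\nabla L_u-\nabla L|^2\le2G^2\mathcal H(u)$. Differentiating $L(\varphi)$ and using Young's inequality, we obtain
$$L(\varphi(T))+\frac12\int_0^T|\nabla L(\varphi)|^2\,dt\le L(\varphi(0))+G^2\mathcal A.\tag{2.1}$$

### 2.1 Tracking paths of bounded action

We first recall the matrix form of the Hautus test.

**Lemma 2.1.** *Let $H$ be symmetric and $Q\succeq0$. If no eigenvector of $H$ with eigenvalue $\le0$ lies in $\ker Q$, there is $\Sigma\succ0$ with $H\Sigma+\Sigma H+2Q\succ0$.*

*Proof.* Otherwise, separation of convex sets gives a nonzero $Z\succeq0$ such that $\operatorname{tr}Z(H\Sigma+\Sigma H+2Q)\le0$ for every $\Sigma\succ0$. Scaling $\Sigma$ to zero gives $\operatorname{ran}Z\subset\ker Q$. Scaling it to infinity gives $ZH+HZ\preceq0$.

If $Zv=0$, then $v^T(ZH+HZ)v=0$, and hence $ZHv=0$. So $\ker Z$ and its orthogonal complement $\operatorname{ran}Z$ are invariant under $H$. Take an eigenvector $v\in\operatorname{ran}Z$ with eigenvalue $\alpha$. Then $2\alpha\,v^TZv\le0$, so $\alpha\le0$. Since $v\in\ker Q$, this is a contradiction. ∎

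**Theorem 2.2 (Tracking).** *There is $c>0$ such that, for every $M\ge0$, there are $\delta_M,C_M>0$ with the following property. Let $\varphi$ be a controlled path in $D'$, of any duration, with $\mathcal A(\varphi)\le M$. Let $x\in D$ satisfy $r=|x-\varphi(0)|\le\delta_M$. Then there is a controlled path $\psi$ from $x$ with*
$$|\psi(t)-\varphi(t)|\le C_M\,r\,e^{-ct},\qquad \mathcal A(\psi)\le\mathcal A(\varphi)+C_M\big(r\sqrt{\mathcal A(\varphi)}+r^2\big).$$

*Proof.* **Step 1. The metric.** The inequality in Lemma 2.1 is open in $(H,Q)$ and convex in $\Sigma$. A partition of unity therefore gives a smooth positive definite field $\Sigma(x)$ on $D$ that satisfies it, with $H=\nabla^2L(x)$, at every critical point of $D'$. For $P=\Sigma^{-1}$ we get
$$P\,\nabla^2L+\nabla^2L\,P+2PQP\succ0\quad\text{at these points.}$$

Let $Q_u=\sum_iu_i(\nabla L_i-\nabla L_u)^{\otimes2}$ and
$$\mathcal B(x,u)=P\,\nabla^2L_u+\nabla^2L_u\,P+2PQ_uP+(\nabla L_u\cdot\nabla)P.$$
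This matrix is continuous in $(x,u)$. For $x\in D'$ it is positive definite wherever $|\nabla L(x)|^2+\mathcal H(u)=0$. By compactness, there are $c,C>0$ with
$$\mathcal B(x,u)\succeq\Big(3c-C\big(|\nabla L(x)|^2+\mathcal H(u)\big)\Big)P(x)\tag{2.2}$$
for all $x\in D'$ and all $u$.

**Step 2. The feedback.** Let $u$ be the control of $\varphi$, and write $\xi=\psi-\varphi$. We drive $\psi$ by
$$v_i=u_i(1+h_i),\qquad h_i=\big(\nabla L_i(\varphi)-\nabla L_u(\varphi)\big)\cdot P(\varphi)\xi.$$
We have $\sum_iu_ih_i=0$ and $|h_i|\le C|\xi|$. Thus $v$ is a probability vector as long as $|\xi|\le r_0$, for a small constant $r_0$. Moreover $\nabla L_v(\varphi)-\nabla L_u(\varphi)=Q_uP\xi$, so
$$\dot\xi=-\nabla^2L_u(\varphi)\xi-Q_u(\varphi)P(\varphi)\xi+o(|\xi|),$$
uniformly in $\varphi$ and $u$.

Put $W=\xi^TP(\varphi)\xi$. Then $\dot W=-\xi^T\mathcal B(\varphi,u)\xi+o(|\xi|^2)$. After decreasing $r_0$, (2.2) yields
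$$\dot W\le\Big(-2c+C\big(|\nabla L(\varphi)|^2+\mathcal H(u)\big)\Big)W.$$
By (2.1), the integral of $|\nabla L(\varphi)|^2+\mathcal H(u)$ is at most $C(1+M)$, whatever the duration. Gronwall's inequality gives $|\xi(t)|\le C_Mre^{-ct}$. If $\delta_M$ is small, $|\xi|$ never reaches $r_0$, so the construction is valid for all times.

**Step 3. The action.** We have $|s\log(Ns)|\le C|s-1/N|$ on $[0,1]$, and $(1+h)\log(1+h)\le h+h^2$. With Pinsker's inequality, these give
$$\mathcal H(v)-\mathcal H(u)=\sum_iu_ih_i\log(Nu_i)+\sum_iu_i(1+h_i)\log(1+h_i)\le C|\xi|\sqrt{\mathcal H(u)}+C|\xi|^2.$$
Integrate in time and apply the Cauchy–Schwarz inequality. ∎

A critical point $y\in D'$ is a constant path of zero action. Hence, from any nearby $x$, some path converges to $y$, stays within $C|x-y|$ of it, and has action at most $C|x-y|^2$. We call this *stabilizing at $y$*.

### 2.2 Stability of the costs

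The next two lemmas take the place of continuity of $V$.

**Lemma 2.3.** *Let $B,F$ be compact and $v<V(B,F)$. There is $\delta>0$ such that every controlled path in $D'$ that starts within $\delta$ of $B$ and ends within $\delta$ of $F$ has action greater than $v$.*

*Proof.* Otherwise there are paths in $D'$ of action at most $v$ whose initial points tend to some $x\in B$ and whose endpoints tend to some $y\in F$. Track them from $x$ by Theorem 2.2. The new paths have action at most $v+o(1)$, and their endpoints tend to $y$. Hence $V(x,y)\le v$, a contradiction. ∎

When $D'=D$, the same argument shows that $V$ is jointly lower semicontinuous. So is $V(K_j,\cdot)$, by compactness of $K_j$.

**Lemma 2.4.** *For every $\gamma>0$ there is $\delta>0$ with the following property. If $\operatorname{dist}(z,K_i)\le\delta$ and $V(K_i,y)<\infty$, then paths from $z$ of action at most $V(K_i,y)+\gamma$ end arbitrarily close to $y$.*

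*Proof.* Fix $r>0$. Choose a path from some $x\in K_i$ that ends within $r/2$ of $y$ and has action at most $V(K_i,y)+\gamma/2$. By continuous dependence on the initial point, its control leads every point close enough to $x$ to within $r$ of $y$. It remains to bring $z$ arbitrarily close to $x$ with action at most $\gamma/2$.

First stabilize at a point $x'\in K_i$ nearest to $z$. This costs at most $C\delta^2$. Next join $x'$ to $x$ by a curve in $K_i$ of length $\Lambda$, and divide it into $k$ equal arcs. Stabilize successively at the division points, moving on once the distance is below $\Lambda/k$. This costs at most $Ck(2\Lambda/k)^2$, which tends to zero as $k\to\infty$. The last stabilization converges to $x$. ∎

## 3 Analysis of the transitions

We now return to the algorithm and address Q1. On bounded time intervals, the following standard estimate needs no assumption on $Q$. Its proof is in Appendix A.

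**Lemma 3.1.** *Fix $T,\gamma>0$ and $v\ge0$. For small $\eta$, the following hold uniformly in $x\in D$.*

*i) For every controlled path $\varphi$ from $x$ on $[0,T]$,*
$$\mathbb P_x\Big(\max_{n\le n_T}|\theta_n-\varphi(n\eta)|<\gamma\Big)\ge e^{-(\mathcal A(\varphi)+\gamma)/\eta}.$$

*ii) Outside an event of probability at most $e^{-(v-\gamma)/\eta}$, some controlled path $\varphi$ from $x$ with $\mathcal A(\varphi)\le v$ satisfies $\max_{n\le n_T}|\theta_n-\varphi(n\eta)|<\gamma$.*

For $1\le j\le m$, let $U_j$ be the open $\delta$-neighbourhood of $K_j$, and let $U$ be their union. We take $\delta$ so small that these sets are disjoint and lie in $\{L>\ell\}$. For Theorem 1.4 we also put $U_0=K_0=\{\theta_0\}$. We observe the algorithm at regular intervals, setting $Y_k=\theta_{kn_T}$.

**Proposition 3.2.** *Fix $\gamma\in(0,1)$, $M>1$, a closed set $F$ and an open set $O$. There are $\delta>0$, $T\ge1$ and an integer $R$ such that the following hold for small $\eta$, all $i$ and all $z\in U_i$.*

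*a) For $1\le j\le m$, $\ \mathbb P_z(Y_1\in U_j)\ge e^{-(V_{ij}+\gamma)/\eta}$.*

*b) For $B=O$ and for $B=\{L<\ell\}$,*
$$\mathbb P_z(\theta_n\in B\text{ for some }n\le n_T)\ge e^{-(V(K_i,B)+\gamma)/\eta}.$$

*c) For every $x\in D$, $\ \mathbb P_x(\tau>Rn_T,\ Y_1,\dots,Y_R\notin U)\le e^{-M/\eta}$.*

*d) For $B$ among $K_1,\dots,K_m$, $\{L\le\ell\}$ and $F$,*
$$\mathbb P_z\big(\operatorname{dist}(\theta_n,B)<\delta\text{ for some }n\le\tau\wedge(R+1)n_T\big)\le e^{-(V(K_i,B)\wedge M-\gamma)/\eta}.$$

*Proof.* Choose $\delta$ so that Lemma 2.4 holds with $\gamma/4$. Decrease it so that Lemma 2.3 holds with distance $2\delta$ and $v=V(K_i,B)\wedge M-\gamma/2$ for each pair in d). For $i=0$, the conclusion of Lemma 2.4 at $z=\theta_0$ holds by the definition of $V$.

For a), suppose $V_{ij}<\infty$. From each $z\in\overline{U_i}$, a path of action at most $V_{ij}+\gamma/2$ comes as close as we wish to a point of $K_j$. Stabilizing there costs at most $\gamma/4$ and keeps the path within $\delta/2$ of $K_j$ from then on. The first part of the control also works for initial points near $z$. By compactness of $\overline{U_i}$, the arrival times can be taken bounded. Lemma 3.1 i) gives a) for every large $T$. The same argument without the final stabilization gives b). We now fix $T$.

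For c), suppose that the event occurs and that a controlled path $\varphi$ approximates the iterates closely enough. At each of the $R$ observation times, $\varphi$ lies in $D'$ at distance at least $\delta/2$ from the critical set of $D'$. There $|\nabla L|$ is bounded below. Since $\varphi$ has speed at most $G$, we get $\int|\nabla L(\varphi)|^2dt\ge c_\delta R$. By (2.1), $\mathcal A(\varphi)>M+1$ if $R$ is large. Apply Lemma 3.1 ii).

For d), a sufficiently close path stays in $D'$ up to the time $n\eta$ in question, and is then within $2\delta$ of $B$. By Lemma 2.3 its action exceeds $V(K_i,B)\wedge M-\gamma/2$. Apply Lemma 3.1 ii) again. ∎

We call a time $kn_T<\tau$ with $Y_k\in U$ a *visit*. The positions at successive visits form a Markov chain on $U$ with kernel $q$. We write $q(z,\dagger)$ for the probability that $\tau$ occurs with no further visit. By c) and the Markov property, the wait for the next visit or for $\tau$ satisfies
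$$\mathbb P(\text{wait}>sRn_T)\le2^{-s},\qquad s=1,2,\dots\tag{3.1}$$

Given a finite measure $\nu$ on $U$, let $\bar q_{ij}$ be the $\nu$-average of $q(z,U_j)$ over $z\in U_i$, and define $\bar q_{i\dagger}$ likewise. If $\nu(U_i)=0$, use any point of $U_i$ instead.

Since $\ell$ is not a critical value, gradient flow carries $\{L\le\ell\}$ into $\{L<\ell\}$ at zero cost. Hence $V_{i\dagger}=V(K_i,\{L<\ell\})$. Proposition 3.2 now gives, for every $\nu$ and every $j\in\{1,\dots,m,\dagger\}$,
$$\bar q_{ij}\le2e^{-(V_{ij}\wedge M-\gamma)/\eta},\qquad \max(\bar q_{ij},\bar q_{i\dagger})\ge\tfrac12e^{-(V_{ij}+\gamma)/\eta}.\tag{3.2}$$
If $\ell=-\infty$, the vertex $\dagger$ is absent and $\bar q_{i\dagger}=0$.

Let $t(S)$ be the sum, over all $S$-forests, of the product of the $\bar q_{ij}$ along their arrows. When $\dagger$ is present we require $\dagger\in S$. Then, for small $\eta$,
$$e^{-(\mathcal E(S)+2m\gamma)/\eta}\le t(S)\le e^{-(\mathcal E(S)\wedge M-2m\gamma)/\eta}.\tag{3.3}$$
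The upper bound follows term by term, since a forest has at most $m$ arrows. For the lower bound, take an optimal forest and redirect an arrow $i\to j$ to $\dagger$ whenever $\bar q_{i\dagger}>\bar q_{ij}$. This creates no cycle, and (3.2) bounds each factor from below.

*Proof of Theorem 1.2.* Suppose first that $\mathcal E(\{\dagger\})<\infty$, and take $M$ larger than this number. By Proposition 3.2 a) and b), the chain of visits reaches $\dagger$ within $m$ steps with a probability that is bounded below for fixed $\eta$. Its expected occupation measure $\nu_z$, started from $z\in U_i$, is therefore finite.

Form $\bar q$ from $\nu_z$, as a matrix indexed by $\{1,\dots,m\}$. Then $\nu_z(U_j)=\mathbf 1_{i=j}+\sum_k\nu_z(U_k)\bar q_{kj}$. By (B.1) and Cramer's rule,
$$\nu_z(U_j)=\big[(\mathrm{Id}-\bar q)^{-1}\big]_{ij}\le\big[(\mathrm{Id}-\bar q)^{-1}\big]_{jj}=\frac{t(\{\dagger,j\})}{t(\{\dagger\})}.$$
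The inequality holds because the expected number of visits of a finite chain to $j$ is largest when it starts at $j$. It is an equality for $i=j$.

By (3.3), $\eta\log\sup_z\nu_z(U)$ is within $4m\gamma+o(1)$ of the asserted limit. By (3.1),
$$\sup_{z\in U}\nu_z(U)\le\sup_{x\in D}\mathbb E_x\tau\le2Rn_T\Big(1+\sup_{z\in U}\nu_z(U)\Big).$$
Let $\eta\to0$ and then $\gamma\to0$.

Now suppose that $\mathcal E(\{\dagger\})=\infty$. The set $J$ of vertices from which $\dagger$ cannot be reached by arrows of finite cost is then nonempty. At each step, the chain of visits leaves $\bigcup_{i\in J}U_i$ with probability at most $2(m+1)e^{-(M-\gamma)/\eta}$. Since $M$ is arbitrary, the limit is infinite. ∎

## 4 Asymptotic distribution of the iterates

We turn to Q2. Throughout this section $\ell=-\infty$.

### 4.1 Stationary distributions: proof of Theorem 1.3

Let $\mu$ be stationary. Apply Proposition 3.2 to the given $F$ and $O$, with $M>E_*$. By c), $R\mu(U)\ge1/2$.

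The restriction $\nu=\mu|_U$ is invariant for the chain of visits, as for any chain induced on a subset. Hence $(\mu(U_j))_j$ is an invariant vector of $\bar q$. By (3.3) some $t(\{j\})$ is positive, so Appendix B gives
$$\frac{\mu(U_j)}{\mu(U)}=\frac{t(\{j\})}{\sum_kt(\{k\})}.$$
For small $\eta$ we conclude that
$$e^{-(E_j-E_*+5m\gamma)/\eta}\le\mu(U_j)\le e^{-(E_j\wedge M-E_*-5m\gamma)/\eta}.\tag{4.1}$$

Stationarity, a union bound and b) give
$$(n_T+1)\,\mu(O)\ge\mu(U_j)\,e^{-(V(K_j,O)+\gamma)/\eta}.$$
For the upper bound, write $\mu(F)=\mathbb P_\mu(Y_R\in F)$ and distinguish whether one of $Y_1,\dots,Y_R$ lies in $U$. By c) and d),
$$\mu(F)\le e^{-M/\eta}+R\sum_j\mu(U_j)\,e^{-(V(K_j,F)\wedge M-\gamma)/\eta}.$$
Insert (4.1), and let $\eta\to0$, then $\gamma\to0$ and $M\to\infty$. This proves the large deviation principle. Lower semicontinuity was noted after Lemma 2.3.

Finally, for $i\ne j$, take an $\{i\}$-forest, add the arrow $i\to j$ and delete the arrow leaving $j$. The result is a $\{j\}$-forest, so $E_j\le E_i+V_{ij}$. Therefore $I=E_j-E_*$ on $K_j$. ∎

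The hypothesis $E_*<\infty$ has a simple sufficient condition.

**Lemma 4.1.** *Assume (A1)–(A3). If some mixture $L_u$ has a unique critical point $x_*$ in $D$, then $E_*<\infty$.*

*Proof.* The constant control $u$ brings any point into any neighbourhood of $x_*$ in finite time, hence with finite action. The gradient flow of $L$ from $x_*$ accumulates at a point of some $K_j$. By Theorem 2.2, it can be tracked with bounded action from a neighbourhood of $x_*$. Thus $V_{ij}<\infty$ for all $i$. ∎

### 4.2 Exponential horizons: proof of Theorem 1.4

Take $M>m\lambda$. Let $Z_1,Z_2,\dots$ be the positions at the visits after time zero. For $\kappa\in(0,1)$, set
$$\nu_\kappa=\sum_{s\ge1}(1-\kappa)^{s-1}\mathrm{Law}(Z_s),\qquad w_0=1,\qquad w_j=\nu_\kappa(U_j).$$
Form $\bar q$ from $\nu_\kappa$. Consider the stochastic matrix on $\{0,\dots,m\}$ with entries $\mathbb P(Z_1\in U_j)$ from $0$ to $j$, $\kappa$ from $i$ to $0$, and $(1-\kappa)\bar q_{ij}$ from $i$ to $j$. The vector $w$ is invariant for this matrix.

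Suppose that $\eta\log(1/\kappa)\to\lambda'\in(0,\lambda]$. By Proposition 3.2, including the case $i=0$, the forest sums of this matrix satisfy (3.3) with the costs that define $E^{\lambda'}$. Appendix B gives $w_j=t(\{j\})/t(\{0\})$, so
$$e^{-(E_j^{\lambda'}-E_0^{\lambda'}+4m\gamma)/\eta}\le w_j\le e^{-(E_j^{\lambda'}\wedge M-E_0^{\lambda'}-4m\gamma)/\eta}.\tag{4.2}$$

**Step 1. Upper bound.** Take $\kappa=1/n$. There are at most $n$ visits before time $n$, and $(1-\kappa)^{n-1}\ge1/3$. So the expected number of those after time zero that fall in $U_j$ is at most $3w_j$.

By c), except with probability $e^{-M/\eta}$, a given time $t$ is within $(R+1)n_T$ steps after either a visit or time zero. Using d), we obtain
$$n\,\bar\mu_\eta(F)\le ne^{-M/\eta}+CRn_T\sum_{j=0}^mw_j\,e^{-(V(K_j,F)\wedge M-\gamma)/\eta}.$$
Insert (4.2) with $\lambda'=\lambda$ and take limits as in Section 4.1.

**Step 2. Lower bound.** Fix $0<\lambda'<\lambda''<\lambda$, and take $\kappa=e^{-\lambda'/\eta}$ and $s=\lceil e^{\lambda''/\eta}\rceil$. By (3.1), the expected number of visits to $U_j$ up to time $n/2$ is at least
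$$w_j-\kappa^{-1}(1-\kappa)^s-s^2\,2^{-\lfloor n/(2sRn_T)\rfloor}.$$
Both errors are smaller than $e^{-C/\eta}$ for every $C$, once $\eta$ is small.

Apply b) after each such visit. Each time spent in $O$ is counted at most twice. If $E_j^\lambda<\infty$, it follows that
$$n\,\bar\mu_\eta(O)\ge\tfrac14\,w_j\,e^{-(V(K_j,O)+\gamma)/\eta}.$$
For $j=0$ this follows directly from b). Insert (4.2), and let $\eta\to0$, $\gamma\to0$ and $\lambda'\to\lambda$. The last limit is justified because $E_j^\lambda$ is either infinite for all $\lambda$ or a minimum of finitely many affine functions of $\lambda$. ∎

### 4.3 The mass of saddle points

The next lemma uses only (A1). We shall need it again in Section 5.2.

**Lemma 4.2.** *Let $O$ be open, $O'\subset O$ compact and $c_0>0$. Suppose that every controlled path from $O$, of duration at least $1$ and action at most $c_0$, ends in $O'$. Suppose also that a path of duration $T\ge1$ and action $a<c_0$ leads from $z\notin\overline O$ into $O$. Then some neighbourhood $O_z$ of $z$ has exponentially small mass, uniformly over stationary distributions.*

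*Proof.* For a stationary $\mu$,
$$\mathbb P_\mu(\theta_0\notin O,\ \theta_{n_T}\in O)=\mathbb P_\mu(\theta_0\in O,\ \theta_{n_T}\notin O).$$
The given control leads a small neighbourhood $O_z$ into a compact subset of $O$. By Lemma 3.1, the left side is at least $\mu(O_z)e^{-(a+\gamma)/\eta}$ and the right side is at most $e^{-(c_0-\gamma)/\eta}$. Take $2\gamma<c_0-a$. ∎

*Proof of Proposition 1.5.* By (A2), $L$ is constant on $K_j$. Choose $s$ and $\alpha>0$ so that $s+\alpha<L(K_j)$ and every critical value below $L(K_j)$ is smaller than $s-\alpha$. Let $\beta>0$ bound $|\nabla L|$ from below on $\{|L-s|\le\alpha\}$. Put $O=\{L<s\}$, and define $c_0$ by $G^2c_0=\frac12(\alpha\wedge\frac{\beta^2}2)$.

Consider a path from $O$ of duration at least $1$ and action at most $c_0$. By (2.1) it stays below $s+\alpha$. Either it passes below $s-\alpha$, or $|\nabla L|\ge\beta$ along all of it. In both cases (2.1) shows that it ends in $O'=\{L\le s-G^2c_0\}$.

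There are points arbitrarily close to $K_j$ where $L<L(K_j)$. Their gradient flows reach $\{L\le s-\alpha\}$ with zero action. Lemma 2.3 therefore gives $V(K_j,\{L\le s-\alpha\})=0$. By Lemma 2.4, every $z\in K_j$ can be led into $O$ with action less than $c_0$, and we may prolong this path by gradient flow. Lemma 4.2 and compactness of $K_j$ finish the proof. ∎

## 5 The question of the noise condition

### 5.1 Generic regularization and deep networks

*Proof of Theorem 1.6.* Let $f$ be the average of the $f_i$. The covariance $Q$ does not depend on $(A,b)$. Let $\mathcal Z$ be the closed set of pairs $(A,x)$ for which $H=\nabla^2f(x)+A$ is singular or has an eigenvector in $\ker Q(x)$.

For almost every $x$ there is a nonzero $w\in\operatorname{ran}Q(x)$. An eigenvector in $\ker Q(x)$ is orthogonal to every $H^kw$. Hence $(A,x)\in\mathcal Z$ implies
$$\det H\cdot\det\big(w,Hw,\dots,H^{d-1}w\big)=0.$$
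This polynomial in $A$ is not identically zero. Indeed, it is nonzero when $H$ has distinct nonzero eigenvalues and no eigenvector orthogonal to $w$. By Fubini's theorem, $\mathcal Z$ is null.

The exceptional pairs $(A,b)$ form the image of $\mathcal Z$ under $(A,x)\mapsto(A,\nabla f(x)+Ax)$. This is a $C^1$ map between spaces of equal dimension, so the image is null. ∎

Consider now a network of any widths and any depth $J\ge1$,
$$h_0=z,\qquad h_k=\tanh(W_kh_{k-1}+\beta_k),\qquad \Phi(\theta;z)=w\cdot h_J.$$
For samples $(z_i,y_i)$ with $y_i=\pm1$ and a weight decay $\rho>0$, let
$$L_i(\theta)=\log\big(1+e^{-y_i\Phi(\theta;z_i)}\big)+\tfrac\rho2|\theta|^2+\tfrac12\theta^TA\theta-b\cdot\theta.$$

**Corollary 5.1.** *Suppose that both labels occur. For every $\theta_0$ there are $D\ni\theta_0$ and $\varepsilon>0$ such that (A1)–(A3) hold for almost every $(A,b)$ with $|A|+|b|<\varepsilon$. If some input occurs with both labels, one can also ensure $E_*<\infty$.*

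*Proof.* The gradient of the logistic term with respect to $w$ is bounded. Its gradient with respect to layer $k$ is bounded in terms of the norms of the later layers only. Proceeding from the last layer to the first, choose radii $R_k$ so large that the product of balls $D$ contains $\theta_0$ and these gradients have norm at most $\rho R_k/2$ on $D$.

For small $\varepsilon$ we have $|A\theta-b|\le\rho\min_kR_k/2$ on $D$. After a step with $\eta\le1/\rho$, layer $k$ then has norm at most $(1-\eta\rho)R_k+\eta\rho R_k$. This proves (A1).

When all $W_k$ vanish, the output does not depend on the input, and two losses with opposite labels differ by $\pm\Phi$. Their difference is thus analytic and not constant. Theorem 1.6 gives (A2) and (A3).

If an input has both labels, the mean of the two losses at $(A,b)=0$ is $\log(2\cosh(\Phi/2))+\rho|\theta|^2/2$. At a critical point, pairing the $w$-gradient with $w$ gives
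$$\tfrac12\Phi\tanh(\Phi/2)+\rho|w|^2=0.$$
So $w=0$, and then $\theta=0$. The Hessian there is positive definite. The critical point therefore stays unique in $D$ for small $\varepsilon$, and Lemma 4.1 applies. ∎

### 5.2 A saddle with half of the mass: proof of Theorem 1.7

Write $(x,y)$ for the coordinates in $\mathbb R^2$. Let $f'(x)=(x^2-4)(x+1)$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, with $\chi=0$ for $|y|\le\frac14$ and $\chi=1$ for $|y|\ge\frac12$. For a large constant $\Lambda$, set
$$L_\pm(x,y)=f(x)-\frac{xy^2}4+\frac{y^4}4\pm x\big(10+\Lambda\chi(y)\big).$$
For $r$ large, both negative gradients point strictly into the rectangle $D=[-r,r]\times[-\sqrt r,\sqrt r]$ on each side. This gives (A1).

The average $L$ has five critical points.

- $A=(-2,0)$ is a minimum with Hessian $\operatorname{diag}(4,1)$.
- $S=(-1,0)$ is a saddle with Hessian $\operatorname{diag}(-3,\frac12)$.
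- $B=(2,0)$ is a saddle with Hessian $\operatorname{diag}(12,-1)$.
- $C_\pm=(x_C,\pm\sqrt{x_C/2})$ are nondegenerate minima, where $x_C\in(2,2.1)$ is the only positive root of $f'(x)=x/8$.

On the axis $y=0$ we have $Q=\operatorname{diag}(100,0)$. So (A3) fails only at $B$.

**Step 1. Only $A$ and $B$ can carry mass.** Stationarity applied to $L$ gives $\int|\nabla L|^2d\mu_\eta=O(\eta)$. Every limit of stationary distributions is thus supported on the critical points.

Near $A$ the losses do not depend on $\Lambda$, and controlled paths satisfy
$$\tfrac d{dt}|\varphi-A|\le-c|\varphi-A|+C\sqrt{\mathcal H(u)}.$$
A small ball $O$ around $A$ therefore satisfies the first hypothesis of Lemma 4.2, with $c_0$ independent of $\Lambda$.

From $S$, an arbitrarily cheap push to the left, followed by gradient flow, reaches $O$. From $C_\pm$, use only $L_+$. The coordinate $x$ reaches $-2$ within time $5/\Lambda$, while $|y|$ stays in $[\frac12,\frac32]$. The action is at most $5\log2/\Lambda$, which is less than $c_0$ for large $\Lambda$.

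The region $\{x\le-\frac32,\ |y|\le\frac32\}$ is invariant under gradient flow, because $-f'(-\frac32)+\frac9{16}<0$ and $|y|$ decreases there. Its only critical point is $A$, so the flow then enters $O$. By Lemma 4.2, limits of stationary distributions give no mass to $S$ or $C_\pm$.

**Step 2. Distributions off the axis.** For $y_n\neq0$,
$$\frac{y_{n+1}}{y_n}=1+\eta\Big(\frac{x_n}2-y_n^2\mp\Lambda x_n\frac{\chi'(y_n)}{y_n}\Big).$$
The bracket is bounded on $D$. For small $\eta$, both the axis and its complement are therefore invariant, and each stationary distribution is a mixture of stationary distributions on these two sets.

Let $\mu_\eta$ be stationary and give no mass to the axis. Apply stationarity to $\max(\log|y|,-k)$ and let $k\to\infty$. Dominated convergence gives $\mathbb E\log(y_1/y_0)=0$, that is,
$$\int\Big(\frac x2-y^2\Big)d\mu_\eta=O(\eta).$$
The integrand equals $-1$ at $A$ and $1$ at $B$. By Step 1, such distributions converge to $\frac12(\delta_A+\delta_B)$.

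**Step 3. Distributions on the axis.** The restriction to the axis is a one-dimensional finite sum satisfying (A1)–(A3). Its controlled equation is $\dot x=-f'(x)-10\omega$, where $\omega=u_+-u_-$ and $\omega^2/2\le\mathcal H(u)\le\omega^2$.

Reverse the gradient flow between $A$ and $S$ with $\omega=-f'/5$, adding arbitrarily cheap pushes at both ends. This gives
$$V(A,B)\le\frac{f(-1)-f(-2)}{25}=\frac7{300},\qquad V(S,B)=0.$$
On the other hand, $\frac d{dt}f(x)\le25\omega^2\le50\,\mathcal H(u)$. Both $V(B,S)$ and $V(B,A)$ are thus at least $(f(-1)-f(2))/50=9/40$. So $B$ has strictly the least energy, and by Theorem 1.3 these distributions converge to $\delta_B$.

Any mixture of the distributions in Steps 2 and 3 asymptotically gives mass at least $\frac12$ to each neighbourhood of $B$. ∎

## 6 Conclusions and open questions

The Arrhenius and Boltzmann–Gibbs laws for SGD do not need noise of full rank. Stable directions forget small errors by themselves, so the data only have to correct errors in the other directions, and only near critical points. When this is impossible at even one saddle, the algorithm can spend a fixed fraction of its time there.

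**Open Questions.**

i) **Exact symmetries.** With unperturbed weight decay, duplicated or inactive neurons can create saddles that violate (A3). Our theorems do not cover this case. Theorem 1.7 suggests that its description must involve growth rates transverse to invariant subspaces.

ii) **Flat minima.** Theorems 1.3 and 1.4 allow a manifold of minima only when the noise excites its tangent directions. Which weaker condition suffices there?

iii) **Prefactors.** Our asymptotics are logarithmic. It remains to determine how the subexponential factors depend on the rank of the noise.

## Appendix A. Estimates on bounded time intervals

*Proof of Lemma 3.1.* Divide the first $n_T$ steps into $J$ consecutive blocks whose sizes $b_k$ differ by at most one. Let $\hat u^k$ be the vector of frequencies of the indices in block $k$. There are at most $(n_T+1)^{NJ}$ possible sequences $(\hat u^k)$. By the method of types [5, Theorem 11.1.4], each has probability between
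$$(n_T+1)^{-NJ}e^{-\sum_kb_k\mathcal H(\hat u^k)}\qquad\text{and}\qquad e^{-\sum_kb_k\mathcal H(\hat u^k)}.$$

Suppose that the mean of a control $u$ over the time interval of block $k$ is within $N/b_k$ of $\hat u^k$, for every $k$. Over this block, the iterates and the controlled path each move by $-b_k\eta\nabla L_{\hat u^k}$, evaluated at their own starting point, up to an error $O(J^{-2}+\eta)$. The discrete Gronwall inequality gives
$$\max_{n\le n_T}|\theta_n-\varphi(n\eta)|\le C_T(J^{-1}+J\eta).$$
This is less than $\gamma$ if we choose $J$ large and then $\eta$ small.

For ii), take $u=\hat u^k$ on block $k$ and $u=\bar u$ afterwards. Its action is $\eta\sum_kb_k\mathcal H(\hat u^k)$. Sum the upper bound over the sequences for which this exceeds $v$.

For i), round the block means of the given control to frequency vectors. Jensen's inequality and uniform continuity of $\mathcal H$ give $\eta\sum_kb_k\mathcal H(\hat u^k)\le\mathcal A(\varphi)+o(1)$, uniformly in the control. Now use the lower bound. ∎

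## Appendix B. Tree formulas

We use two classical facts; see [19] and [8, Chapter 6, §3]. Let $p$ be a finite stochastic matrix, and let $t(S)$ be the sum over $S$-forests of the products of its entries along the arrows.

First, for nonempty $S$, the matrix-tree theorem states that
$$\det\big((\mathrm{Id}-p)_{i,j\notin S}\big)=t(S).\tag{B.1}$$

Second, the vector $(t(\{j\}))_j$ is invariant for $p$. If it is nonzero, (B.1) shows that $\mathrm{Id}-p$ has a one-dimensional kernel. Every invariant vector is then proportional to it.
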